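\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Critical Parameter Drift for Cooperative Adaptive Stabilization of Fully Actuated Linear Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how fast a common unknown parameter may drift before a network of plants can no longer be stabilized by any feedback law. We consider $n$ fully actuated linear plants with $m$ measured states and Gaussian noise. The entries of their common system matrix perform independent Gaussian random walks with known step variance $\gamma^2$, and messages of unlimited size travel one link per step over a fixed directed graph. We show that a single plant is mean-square stabilizable if and only if $\gamma^2\rho_m<1$, where $\rho_m$ is the spectral radius of an explicit $m\times m$ matrix, and that certainty equivalence attains this limit. For an arbitrary graph, the critical value of $\gamma^2$ is within absolute constant factors of $1/(m\tau)$, where $\tau$ is the time that the worst placed plant needs to collect $m$ new measurements. For the complete graph with $n$ fixed and $m\to\infty$, the critical value is asymptotic to $4n/(em^2)$. In particular, for large $m$ there are drift rates at which two communicating plants can be stabilized, while an isolated plant diverges almost surely under every feedback law. No excitation or moment condition is imposed on the closed-loop signals.
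\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{hen} several controlled systems depend on the same unknown parameter, each of them can learn from the data of the others. If the parameter is constant, sharing data shortens a transient. If the parameter keeps changing, learning never ends, and the rate at which data arrive may decide whether the systems can be controlled at all.

The estimation side of this problem is well developed. Under cooperative excitation conditions, which allow dependent and non-stationary regressors, stability or convergence has been proved for distributed least mean squares \cite{XieGuo2018}, distributed least squares \cite{XieZhangGuo2021} and distributed Kalman filters \cite{DKF2024}. Tracking with compressed communication is studied in \cite{GanChenWang2026}. Our starting point is the work of Gan, Xie, Liu and L\"u \cite{Gan2023}, who showed that a diffusion forgetting factor least squares (FFLS) algorithm can track a time-varying parameter that no single sensor can track. Their motivation is feedback, and they close by asking how distributed adaptive estimation can be combined with control. Their tracking bound assumes that the regressors have bounded moments. In a feedback loop the regressors are the states, so this assumption is the very stability that one would like to prove. Two questions are therefore left open. For which rates of parameter variation can the loops be stabilized? And does the cooperative effect of \cite{Gan2023} extend to control, so that a network can stabilize plants none of which can be stabilized alone?

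These are questions about the capability of feedback in the sense of Xie and Guo \cite{XieGuo2000}, and few exact answers are known even for one plant. For parameters that are independent over time there is nothing to learn, and the answer is the uncertainty threshold principle of Athans, Ku and Gershwin \cite{Athans1977}. Meyn and Caines \cite{MeynCaines1987} treated a first-order plant with a Gauss--Markov parameter, and showed that the regulator based on the Kalman filter is mean-square stable when the parameter innovations have variance less than one. This is the result closest to ours. Xue and Guo \cite{XueGuo2001} characterized adaptive stabilizability for a class of systems whose parameter is a finite Markov chain. For continuously varying parameters in higher dimension, the results known to us are sufficient conditions of small variation, such as \cite{Guo1990}. Recent analyses of self-tuning regulators concern constant \cite{Liu2026} or piecewise constant \cite{Singh2026} parameters, and the cooperative adaptive controllers of \cite{Wensing2018} concern constant ones. The obstacle to an exact answer is the dual effect \cite{BarShalom1974}. With more than one state, the input selects the direction in which the parameter is measured next, so an impossibility result must cover every probing strategy.

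In this paper, we answer both questions for the multivariable, networked form of the model of \cite{MeynCaines1987}. The plants are fully actuated, their $m$ states are measured, and the entries of the system matrix have independent Gaussian innovations of known variance $\gamma^2$. The contributions are the following.
\begin{itemize}
\item For a single plant of any dimension, we give an explicit necessary and sufficient condition for mean-square stabilizability. The certainty equivalence regulator works whenever any feedback law does. The key observation is that the Riccati recursion becomes linear when the characteristic polynomial of the covariance matrix is weighted by the innovation variance.
\item For a random walk parameter and an arbitrary fixed directed graph, stabilization is impossible if $\gamma^2m\tau\geq2$ and possible if $\gamma^2m\tau$ is below an absolute constant. Here $\tau$ is the time needed to collect $m$ new measurements, and it depends only on the sizes of the balls in the graph.
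\item For a random walk parameter and the complete graph on a fixed number $n$ of plants, the critical value of $\gamma^2$ is asymptotic to $4n/(em^2)$ as $m\to\infty$. Cooperation thus multiplies the tolerable drift variance by $n$ in this limit.
\end{itemize}
The impossibility results cover all feedback laws, including those built on diffusion FFLS. The regulators that we construct relay measurements and use Kalman filters. We do not claim that diffusion FFLS attains the same limits.

Section \ref{sec:form} formulates the problem and Section \ref{sec:alg} describes the regulator. Section \ref{sec:single} treats a single plant, Section \ref{sec:graph} a general directed graph, and Section \ref{sec:sharp} the sharp cooperation gain. Section \ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:form}
\subsection{Matrix theory}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|X\|_{L_p}=(\E\|X\|^p)^{1/p}$. Symmetric matrices are compared in the positive semidefinite order. Let $P\geq0$ be $m\times m$, let $G\in\R^{m\times r}$, and let $\nu\geq0$ be such that $\nu I+G^TPG>0$. The measurement update of the Kalman filter is
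\[
\Gamma_\nu(P,G)=P-PG(\nu I+G^TPG)^{-1}G^TP.
\]
For $P>0$ and $\nu>0$ it equals $(P^{-1}+GG^T/\nu)^{-1}$, and so it increases with $P$ and $\nu$. The columns $g_1,\dots,g_r$ of $G$ may be processed one at a time. If $P^{(0)}=P$ and $P^{(j)}=\Gamma_\nu(P^{(j-1)},g_j)$, then
\begin{equation}\label{eq:seq}
P^{(r)}=\Gamma_\nu(P,G),\qquad \det(\nu I+G^TPG)=\prod_{j=1}^r\big(\nu+g_j^TP^{(j-1)}g_j\big).
\end{equation}
For $z>0$, put
\[
P^{[z]}=zP(zI+P)^{-1},\qquad \kappa_z(P)=\tr P^{[z]}/z,\qquad D_z(P)=\det(I+P/z).
\]
Then $P^{[z]}\leq P$ and $P^{[z]}\leq zI$. The functions $\kappa_z\in[0,m]$ and $D_z\geq1$ increase with $P$.

\begin{lemma}\label{lem:det}
Let $P^+=\Gamma_\nu(P,G)$ and $c\geq0$. Then
\begin{gather}
\det(\nu I+G^TPG)\,D_z(P^+)=\det(\nu I+G^TP^{[z]}G)\,D_z(P),\label{eq:det}\\
D_z(P+cI)\leq D_z(P)\exp\{c(m-\kappa_z(P))/z\},\label{eq:shift}\\
\kappa_z(P+cI)\leq\kappa_z(P)+cm/z,\qquad \kappa_z(P^+)\geq\kappa_z(P)-r.\label{eq:kappa}
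\end{gather}
\end{lemma}
\begin{proof}
By the two Schur complement formulas, both sides of (\ref{eq:det}) equal
\[
\det\begin{pmatrix}\nu I+G^TPG&G^TP/\sqrt z\\ PG/\sqrt z&I+P/z\end{pmatrix}.
\]
If $\lambda_j$ are the eigenvalues of $P$, then $D_z(P+cI)/D_z(P)=\prod_j(1+c/(z+\lambda_j))$ and $\sum_j1/(z+\lambda_j)=(m-\kappa_z(P))/z$. This gives (\ref{eq:shift}). The function $\lambda/(z+\lambda)$ has slope at most $1/z$ and values in $[0,1]$. The first fact gives the first part of (\ref{eq:kappa}). The second fact and eigenvalue interlacing give the other part, because $P-P^+$ has rank at most $r$.
\end{proof}

\begin{lemma}\label{lem:quad}
Let $h\sim N(v,I_m)$, $0\leq M\leq zI$, $\nu\geq0$ and $\mu=\nu+\tr M>0$. For every integer $p\geq1$,
\begin{align}
\|(\nu+h^TMh)^{-1}\|_{L_p}&\leq(\mu-2pz)^{-1}&&\text{if }\mu>2pz,\label{eq:neg}\\
\|\nu+h^TMh\|_{L_p}&\leq\mu+2pz&&\text{if }v=0.\label{eq:pos}
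\end{align}
\end{lemma}
\begin{proof}
Put $X=\nu+h^TMh$, and let $Y$ be $z$ times a chi-square variable with $\mu/z$ degrees of freedom. By concavity of the logarithm, for $\lambda\geq0$,
\[
\E e^{-\lambda X}\leq e^{-\lambda\nu}\det(I+2\lambda M)^{-1/2}\leq(1+2\lambda z)^{-\mu/(2z)}=\E e^{-\lambda Y}.
\]
Integration against $\lambda^{p-1}d\lambda$ gives $\E X^{-p}\leq\E Y^{-p}=\prod_{k=1}^p(\mu-2kz)^{-1}$. If $v=0$, then $\E X=\E Y$, and for $k\geq2$ the $k$-th cumulant $2^{k-1}(k-1)!\tr M^k$ of $X$ is at most the cumulant $2^{k-1}(k-1)!z^{k-1}\mu$ of $Y$. Moments are polynomials in the cumulants with nonnegative coefficients. Hence $\E X^p\leq\E Y^p=\prod_{k=0}^{p-1}(\mu+2kz)$.
\end{proof}

\subsection{Graph theory}
The plants are the nodes $1,\dots,n$ of a fixed directed graph, which need not be connected or balanced. Let $d_{ji}\in[0,\infty]$ be the length of a shortest path from $j$ to $i$. The measurement produced by plant $j$ between times $k$ and $k+1$ is labeled $(k,j)$. As in \cite{Gan2023}, it is available to $j$ and its out-neighbors at time $k+1$, and then travels one link per step. Thus the measurements that can have reached $i$ at time $t$ are
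\[
\cD_{t,i}=\{(k,j):\ k\geq0,\ k+\max(d_{ji},1)\leq t\}.
\]
The triangle inequality shows that
\begin{equation}\label{eq:closed}
(k,j)\in\cD_{t,i}\quad\Longrightarrow\quad\cD_{k,j}\subset\cD_{t,i}.
\end{equation}
For $l\leq t$, the number of $(k,j)\in\cD_{t,i}$ with $k\geq t-l$ is
\[
N_i(l)=\sum_{r=1}^l\#\{j:\ d_{ji}\leq r\}.
\]
This is a convex function of $l$, with $N_i(0)=0$ and $N_i(l)\geq l$. We define the \emph{gathering time} by
\begin{equation}\label{eq:tau}
\tau=\min\{l\geq1:\ N_i(l)\geq m\text{ for all }i\}\in\{1,\dots,m\}.
\end{equation}

\subsection{System model}
The plants and their common parameter obey
\begin{align}
x_{t+1,i}&=\Theta_tx_{t,i}+u_{t,i}+w_{t+1,i},\label{eq:plant}\\
\Theta_{t+1}&=a\Theta_t+\gamma\Delta_{t+1},\qquad t\geq0,\label{eq:drift}
\end{align}
where $x_{t,i},u_{t,i}\in\R^m$ and $\Theta_t\in\R^{m\times m}$. A known nominal system matrix and a known invertible input matrix can be absorbed into $u_{t,i}$. Measurement $(t,i)$ is
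\[
y_{t+1,i}=x_{t+1,i}-u_{t,i}=\Theta_tx_{t,i}+w_{t+1,i}.
\]
Each row of this equation is the regression model of \cite{Gan2023}, with the state as the regressor. The following assumption holds throughout.

\begin{assumption}\label{as:model}
The entries of $\Theta_0$, $\Delta_t$ and $w_{t,i}$ are independent centered Gaussian variables. Those of $\Theta_0$ have variance $p_0>0$, and all others have variance one. The constants $p_0$, $a\in(0,1]$ and $\gamma>0$, the graph, and the deterministic initial states are known.
\end{assumption}

A feedback law is \emph{admissible} if every $u_{t,i}$ is measurable with respect to
\[
\cF_{t,i}=\sigma\{\omega,\ y_{k+1,j}:(k,j)\in\cD_{t,i}\},
\]
where $\omega$ is a common random seed independent of the parameter and the noise. By (\ref{eq:closed}), the variables $x_{k,j}$, $u_{k,j}$ and $x_{k+1,j}$ are then $\cF_{t,i}$-measurable for all $(k,j)\in\cD_{t,i}$. There is no limit on computation, memory or message size.

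\begin{definition}
The network is \emph{mean-square stabilizable} if some admissible law gives $\sup_{t,i}\E\|x_{t,i}\|^2<\infty$. The \emph{critical drift} $\gamma_c$ is the supremum of the values of $\gamma$ for which this is the case.
\end{definition}

\section{The Distributed Adaptive Regulator}\label{sec:alg}
We first describe what a plant knows about the parameter. The next lemma is the conditionally Gaussian property of the Kalman filter (cf.\ \cite{Chen1989}), applied to the sets $\cD_{t,i}$.

\begin{lemma}\label{lem:post}
Under any admissible law, the rows of $\Theta_t$ are conditionally independent and Gaussian given $\cF_{t,i}$, with a common covariance $P_{t,i}$. This matrix and $\hat\Theta_{t,i}=\E(\Theta_t|\cF_{t,i})$ are given by the same formulas as for deterministic regressors. The matrix $P_{t+1,i}$ is $\cF_{t,i}$-measurable, and given $\cF_{t,i}$,
\begin{equation}\label{eq:innov}
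x_{t+1,i}\sim N\big(\hat\Theta_{t,i}x_{t,i}+u_{t,i},\ s_{t,i}I\big),\qquad s_{t,i}=1+x_{t,i}^TP_{t,i}x_{t,i}.
\end{equation}
\end{lemma}
\begin{proof}
Fix $\omega$ and list $\cD_{t,i}$ in chronological order. By (\ref{eq:closed}), each regressor $x_{k,j}$ is a function of measurements earlier in the list. Given the parameter path, the joint density of the listed measurements is therefore proportional to $\prod\exp(-\|y_{k+1,j}-\Theta_kx_{k,j}\|^2/2)$. This is the likelihood for deterministic regressors, and it factors over the rows. Bayes' formula gives the first two claims, and (\ref{eq:innov}) follows from (\ref{eq:plant}). Finally, $P_{t+1,i}$ depends only on the $x_{k,j}$ with $(k,j)\in\cD_{t+1,i}$. For such a pair, either $k=0$ or $(k-1,j)\in\cD_{t,i}$, so $x_{k,j}$ is $\cF_{t,i}$-measurable.
\end{proof}

In particular, $P_{t,i}$ can be bounded on each sample path by treating the regressors as constants. Discarding measurements or increasing their noise variance increases the covariance. Also, for every admissible law,
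\begin{equation}\label{eq:basic}
\E\|x_{t+1,i}\|^2\geq m\E s_{t,i},\qquad \E(s_{t+1,i}|\cF_{t,i})\geq1+s_{t,i}\tr P_{t+1,i}.
\end{equation}

All our positive results use Algorithm \ref{alg}. The choice $\beta_0=\beta_1=0$ is the certainty equivalence regulator.

\begin{algorithm}[ht]
\caption{Distributed adaptive regulator}\label{alg}
Choose $\beta_0,\beta_1\geq0$, and let the seed consist of independent vectors $\xi_{t,i}\sim N(0,I_m)$. At time $t$, plant $i$ performs two steps.

\textbf{Step 1.} Estimation. Relay all new states and inputs to the out-neighbors. Compute $\hat\Theta_{t,i}$, $P_{t,i}$ and $s_{t,i}$ by the Kalman filter from the measurements in $\cD_{t,i}$.

\textbf{Step 2.} Control. Apply
\[
u_{t,i}=-\hat\Theta_{t,i}x_{t,i}+\sqrt{q_{t,i}}\,\xi_{t+1,i},\qquad q_{t,i}=\beta_0+\beta_1s_{t,i}.
\]
\end{algorithm}

Under Algorithm \ref{alg}, let $\cH_{t,i}\subset\cF_{t,i}$ be generated by $y_{k+1,j}$ and $\xi_{k+1,j}$ for $(k,j)\in\cD_{t,i}$. The variables $x_{t,i}$, $s_{t,i}$ and $P_{t+1,i}$ are $\cH_{t,i}$-measurable, and $\xi_{t+1,i}$ is independent of $\cH_{t,i}$. By (\ref{eq:innov}),
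\begin{equation}\label{eq:g}
g_{t+1,i}=x_{t+1,i}/\sqrt{s_{t,i}+q_{t,i}}
\end{equation}
is standard Gaussian and independent of $\cH_{t,i}$. So for each fixed $i$, the sequence $\{g_{t,i}\}_{t\geq1}$ is i.i.d. The sequences of different plants are dependent in general. Since $\cD_{t+1,i}$ contains $\cD_{t,i}$ and $(t,i)$,
\begin{equation}\label{eq:own}
P_{t+1,i}\leq\Gamma_\nu(P_{t,i},g_{t,i})+\gamma^2I\qquad\text{for }t\geq1\text{ and }\nu\geq1/(1+\beta_0).
\end{equation}

\begin{lemma}\label{lem:mom}
Under Algorithm \ref{alg}, $\sup_t\|P_{t,i}\|_{L_p}<\infty$ for all $i$ and all $p\geq1$.
\end{lemma}
\begin{proof}
Drop the index $i$. By monotonicity we may assume that (\ref{eq:own}) holds with equality and $\nu=1$. For fixed $\{g_k\}$, the matrix $P_t$ is then the least error covariance for a random walk $\theta_k\in\R^m$, with step covariance $\gamma^2I$, observed through $g_k^T\theta_k$ in unit noise. For $t>N$, estimate $\theta_t$ by ordinary least squares from the last $N$ observations. With $G=(g_{t-N},\dots,g_{t-1})$, this gives
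\[
\tr P_t\leq\|(GG^T)^{-1}\|\,(N+N\gamma^2\tr GG^T).
\]
The diagonal entries of $(GG^T)^{-1}$ are reciprocals of chi-square variables with $N-m+1$ degrees of freedom. They belong to $L_{2p}$ when $N\geq m+4p$, and H\"older's inequality bounds $\|P_t\|_{L_p}$ uniformly in $t>N$. For $t\leq N$, use $P_t\leq(p_0+N\gamma^2)I$.
\end{proof}

The estimator is thus stable at every drift rate. What remains is to control the products of the dependent factors $g_{t,i}^TP_{t,i}g_{t,i}$, which govern the growth of the states.

\section{Exact Stabilizability Condition for a Single Plant}\label{sec:single}
Let $\sigma_k(P)$ be the $k$-th elementary symmetric function of the eigenvalues of $P$, so that $D_z(P)=\sum_{k=0}^m\sigma_k(P)z^{-k}$. Define
\[
f_k(P)=\frac{(m-k)!}{m!\,\gamma^{2k}}\,\sigma_k(P)\quad(0\leq k\leq m),\qquad f_{m+1}=0.
\]
The next lemma shows that both halves of the Riccati recursion act linearly on these functions. The trace formula in (\ref{eq:M}) is a form of the identity that underlies volume sampling \cite{Deshpande2006}.

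\begin{lemma}\label{lem:sym}
For $P\geq0$ and $0\leq k\leq m$,
\begin{equation}\label{eq:fshift}
f_k(a^2P+\gamma^2I)=\sum_{l=0}^k\frac{a^{2l}}{(k-l)!}f_l(P).
\end{equation}
Moreover, there is a matrix $M_k(P)\geq0$ such that, whenever $\nu\geq0$ and $\nu+x^TPx>0$,
\begin{gather}
(\nu+x^TPx)\,f_k(\Gamma_\nu(P,x))=\nu f_k(P)+x^TM_k(P)x,\label{eq:fupdate}\\
\tr M_k(P)=\gamma^2(k+1)(m-k)f_{k+1}(P),\qquad \|M_k(P)\|\leq\frac{\tr M_k(P)}{k+1}.\label{eq:M}
\end{gather}
\end{lemma}
\begin{proof}
Expanding the products of eigenvalues gives
\[
\sigma_k(a^2P+\gamma^2I)=\sum_{l=0}^k\binom{m-l}{k-l}\gamma^{2(k-l)}a^{2l}\sigma_l(P),
\]
which is (\ref{eq:fshift}). Next, let $x^{(j)}$ be the coordinates of $x$ in an orthonormal eigenbasis of $P$. Then (\ref{eq:det}) reads
\[
(\nu+x^TPx)D_z(\Gamma_\nu(P,x))=\nu D_z(P)+\sum_j(x^{(j)})^2\lambda_j\prod_{l\neq j}(1+\lambda_l/z).
\]
Compare the coefficients of $z^{-k}$. The coefficient of $(x^{(j)})^2z^{-k}$ is the sum of those terms of $\sigma_{k+1}(P)$ that contain $\lambda_j$. Each such sum lies in $[0,\sigma_{k+1}(P)]$, and the sums add up to $(k+1)\sigma_{k+1}(P)$. Multiplication by $(m-k)!/(m!\gamma^{2k})$ gives (\ref{eq:fupdate}) and (\ref{eq:M}).
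\end{proof}

Let $K$ be the $m\times m$ matrix with entries
\begin{equation}\label{eq:K}
K_{kl}=\frac{a^{2(l-1)}\,l\,(m+1-l)}{(k+1-l)!}\quad(l\leq k+1),\qquad K_{kl}=0\quad(l>k+1),
\end{equation}
and let $\rho_m$ be its spectral radius.

\begin{theorem}\label{thm:single}
Let $n=1$ and let Assumption \ref{as:model} hold. The plant is mean-square stabilizable if and only if
\[
\gamma^2\rho_m<1.
\]
In this case the certainty equivalence law $u_t=-\hat\Theta_tx_t$ stabilizes it. Otherwise $\E\|x_t\|^2\to\infty$ under every admissible law.
\end{theorem}
\begin{proof}
Here $P_{t+1}=a^2\Gamma_1(P_t,x_t)+\gamma^2I$. By (\ref{eq:fshift}) and (\ref{eq:fupdate}),
\begin{equation}\label{eq:path}
s_tf_k(P_{t+1})=f_k(a^2P_t+\gamma^2I)+\sum_{l=0}^k\frac{a^{2l}}{(k-l)!}\,x_t^TM_l(P_t)x_t.
\end{equation}
For $t\geq1$, Lemma \ref{lem:post} gives
\[
\E\big(x_t^TM_l(P_t)x_t\,\big|\,\cF_{t-1}\big)\geq s_{t-1}\tr M_l(P_t),
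\]
with equality under certainty equivalence. Put $f=(f_1,\dots,f_m)^T$ and
\[
v_t=\E[s_{t-1}f(P_t)],\qquad b_t=\E f(a^2P_t+\gamma^2I),
\]
where infinite entries are allowed. Taking expectations in (\ref{eq:path}) and using (\ref{eq:M}), we obtain the entrywise inequality
\begin{equation}\label{eq:linear}
v_{t+1}\geq\gamma^2Kv_t+b_t,\qquad t\geq1,
\end{equation}
for every admissible law, with equality under certainty equivalence.

Suppose that $\gamma^2\rho_m<1$ and use certainty equivalence. By Lemma \ref{lem:mom}, $b_t$ is bounded, and so $v_t$ is bounded. For $t\geq1$ we have $P_t\geq\gamma^2I$, and hence $f_1(P_t)=\tr P_t/(m\gamma^2)\geq1$. Therefore $\E\|x_t\|^2=m\E s_{t-1}\leq m(v_t)_1$ is bounded.

Conversely, $K$ is nonnegative and irreducible, so it has a positive eigenvector $r$ with eigenvalue $\rho_m$. Scale it so that $r\leq f(\gamma^2I)$. Then $v_1\geq r$ and $b_t\geq r$, and (\ref{eq:linear}) gives $v_t\geq r\sum_{k<t}(\gamma^2\rho_m)^k$. By (\ref{eq:basic}), every admissible law satisfies
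\begin{equation}\label{eq:growth}
\E\|x_{t+1}\|^2\geq m^2\gamma^2(v_t)_1\geq m^2\gamma^2r_1\sum_{k=0}^{t-1}(\gamma^2\rho_m)^k.
\end{equation}
The right side tends to infinity when $\gamma^2\rho_m\geq1$.
\end{proof}

\begin{remark}
For $m=1$ the condition is $\gamma^2<1$, as in \cite{MeynCaines1987}. As $a\to0$ it becomes $m\gamma^2<1$, the uncertainty threshold for independent parameters (cf.\ \cite{Athans1977}). For a random walk and $m=2$,
\[
K=\begin{pmatrix}2&2\\1&2\end{pmatrix},\qquad \gamma_c^2=\frac1{2+\sqrt2}.
\]
For a random walk and $m=3$, $\rho_3\approx7.2$ is the largest root of $\lambda^3-10\lambda^2+21\lambda-6$.
\end{remark}

\begin{remark}
The input does affect $P_t$, so the dual effect is present. Inequality (\ref{eq:linear}) explains why it cannot move the threshold. Probing changes the forcing term $b_t$ and adds a nonnegative term, but it leaves the matrix $K$ unchanged.
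\end{remark}

\section{Stabilizability over a Fixed Directed Graph}\label{sec:graph}
From now on the parameter is a random walk, that is, $a=1$. In this section we put
\[
\eps=\gamma^2m\tau.
\]
We first show that some plant must remain uncertain, whatever the others do to help it.

\begin{lemma}\label{lem:trace}
There is a plant $i$ such that $\tr P_{t,i}\geq\eps/2$ for all $t\geq\tau$, under every admissible law.
\end{lemma}
\begin{proof}
Choose $i$ with $N_i(\tau-1)<m$, and treat the regressors as constants. A row of the parameter has the form $\theta_t=\theta_0+\gamma\sum_{l=0}^{t-1}\delta_{t-l}$, with independent standard Gaussian increments. The increment $\delta_{t-l}$ enters only $N_i(l)$ of the measurements in $\cD_{t,i}$. Reveal $\theta_0$, all the noise, and the projection of each $\delta_{t-l}$ onto the span of the regressors of those measurements. These data determine every measurement in $\cD_{t,i}$, and they are independent of the orthogonal components of the increments. Hence
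\[
\tr P_{t,i}\geq\gamma^2\sum_{l=0}^{\tau-1}(m-N_i(l)).
\]
If $\tau=1$, the sum equals $m$. Otherwise convexity gives $N_i(l)\leq lm/(\tau-1)$ for $l\leq\tau-1$, and the sum is at least $m\tau/2$.
\end{proof}

The converse estimate is the main step of this section. It uses the telescoping of determinants familiar from least squares theory \cite{LaiWei1982}, at two different scales. At one scale, the plant's own measurements pay for large eigenvalues of its covariance. At the other, the measurements of the network control the remaining part.

\begin{lemma}\label{lem:prod}
Use Algorithm \ref{alg} with $\beta_0=1/\eps$ and $\beta_1=1$, and let $p\geq1$ be an integer. Then, for all $i$ and all $t_0,\ell\geq1$,
\[
\Big\|\prod_{t=t_0}^{t_0+\ell-1}g_{t,i}^TP_{t,i}g_{t,i}\Big\|_{L_p}\leq A\,(C_p\eps)^\ell,
\]
where $C_p$ depends only on $p$, and $A$ does not depend on $t_0$ or $\ell$.
\end{lemma}
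\begin{proof}
Fix $i$. Write $P_t=P_{t,i}$, $g_t=g_{t,i}$, $\kappa=\kappa_\eps$ and $D=D_{\eps/m}(P_{t_0})\geq D_\eps(P_{t_0})$. Products over $t$ run from $t_0$ to $t_0+\ell-1$.

\emph{Step 1: the plant's own measurements.} Apply (\ref{eq:det}) and (\ref{eq:shift}) to (\ref{eq:own}), with $\nu=z=\eps$. Since $m\gamma^2\leq\eps$,
\[
(\eps+g_t^TP_tg_t)D_\eps(P_{t+1})\leq e\,(\eps+g_t^TP_t^{[\eps]}g_t)D_\eps(P_t).
\]
Multiplying these inequalities and using $D_\eps\geq1$, we get
\begin{equation}\label{eq:s1}
\prod_tg_t^TP_tg_t\leq D(e\eps)^\ell\prod_t\eta_t\prod_t(1+\kappa(P_t)),\qquad
\eta_t=\frac{1+g_t^TP_t^{[\eps]}g_t/\eps}{1+\kappa(P_t)}.
\end{equation}

\emph{Step 2: the measurements of the network.} Let block $b\geq0$ consist of the times $t_b,\dots,t_{b+1}-1$, where $t_b=t_0+b\tau$. By (\ref{eq:tau}), we can select $m$ measurements in $\cD_{t_{b+1},i}$ whose times lie in block $b$. Use the same pattern in every block, and let $m_j$ be the number of measurements per block that come from plant $j$. Put $B=\lfloor\ell/\tau\rfloor$. Number the selected measurements $(k,j)$ of blocks $0,\dots,B-1$ as $r=1,\dots,mB$, in lexicographic order, and set
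\[
h_r=x_{k,j}/\sqrt{q_{k-1,j}}.
\]
After this normalization the noise variance of measurement $r$ is $1/q_{k-1,j}\leq\eps$.

Run an auxiliary covariance recursion from $P_{t_0}$. At each time it applies $\Gamma_\eps(\cdot,h_r)$ for the selected measurements of that time, and then adds $\gamma^2I$. Let $Q_r$ be its value just before measurement $r$. Suppose that $r$ lies in block $b$ and $t$ lies in block $b+1$. All the data used for $Q_r$ have reached plant $i$ by time $t$, so $P_t\leq Q_r+2\tau\gamma^2I$. By (\ref{eq:kappa}), $1+\kappa(P_t)\leq3(1+\kappa(Q_r))$. Take the geometric mean over the $m$ indices $r$ of block $b$. For $t$ in block $0$, use $\kappa\leq m$ instead. Since blocks $0,\dots,B$ cover the range of $t$,
\begin{equation}\label{eq:s2}
\prod_t(1+\kappa(P_t))\leq(1+m)^\tau3^\ell\prod_r(1+\kappa(Q_r))^{\tau/m}.
\end{equation}
Now apply (\ref{eq:det}) and (\ref{eq:shift}) along the auxiliary recursion, with $\nu=\eps$ and $z=\eps/m$. Each of the $B\tau$ additions of $\gamma^2I$ multiplies $D_z$ by at most $e^{m/\tau}$, and so
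\[
\prod_r\frac{\eps+h_r^TQ_rh_r}{\eps+h_r^TQ_r^{[\eps/m]}h_r}\leq De^{mB}.
\]
Since $Q_r\geq Q_r^{[\eps]}$ and $Q_r^{[\eps/m]}\leq(\eps/m)I$, it follows that
\begin{equation}\label{eq:s3}
\prod_r(1+\kappa(Q_r))\leq De^{mB}\prod_r\zeta_r\psi_r,\qquad
\zeta_r=\frac{1+\kappa(Q_r)}{1+h_r^TQ_r^{[\eps]}h_r/\eps},\quad \psi_r=1+\frac{\|h_r\|^2}m.
\end{equation}
Combining (\ref{eq:s1})--(\ref{eq:s3}) with $\tau\leq m$ and $B\tau\leq\ell$ gives, on every sample path,
\begin{equation}\label{eq:s4}
\prod_tg_t^TP_tg_t\leq(1+m)^\tau(3e^2\eps)^\ell\cdot D^2\cdot\prod_t\eta_t\cdot\prod_r\zeta_r^{\tau/m}\cdot\prod_r\psi_r^{\tau/m}.
\end{equation}

\emph{Step 3: moments.} We bound the four random factors of (\ref{eq:s4}) in $L_{4p}$. The norm of $D^2$ is bounded uniformly in $t_0$ by Lemma \ref{lem:mom}.

Given $\cH_{t-1,i}$, the matrix $P_t$ is known and $g_t$ is standard Gaussian. By (\ref{eq:pos}) with $\nu=z=1$, the conditional $L_{4p}$ norm of $\eta_t$ is at most $1+8p$. Successive conditioning gives $\|\prod_t\eta_t\|_{L_{4p}}\leq(1+8p)^\ell$.

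For the measurement $r=(k,j)$, condition on the whole parameter path, all the noise, and all the vectors $\xi_{k',j'}$ with $(k',j')$ lexicographically before $(k,j)$. This fixes $Q_r$, the earlier factors $\zeta_{r'}$, and $h_r-\xi_{k,j}$. Thus $h_r$ is conditionally Gaussian with covariance $I$. Put $\mu=1+\kappa(Q_r)$. If $\mu\leq16p$, then $\zeta_r\leq16p$. Otherwise (\ref{eq:neg}) bounds the conditional $L_{4p}$ norm of $\zeta_r$ by $\mu/(\mu-8p)\leq2$. Since $\tau/m\leq1$, Jensen's inequality and successive conditioning give $\|\prod_r\zeta_r^{\tau/m}\|_{L_{4p}}\leq(16p)^\ell$.

Finally, $s_{k-1,j}\leq q_{k-1,j}$ implies $\psi_r\leq1+2\|g_{k,j}\|^2/m$. By (\ref{eq:pos}), this upper bound has $L_{4pm}$ norm at most $3+16p$. The $m_jB$ bounds that belong to plant $j$ are independent. Group the factors by plant, and apply H\"older's inequality with exponents $m/m_j$ over the plants with $m_j>0$. For a standard Gaussian vector $g$,
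\[
\Big\|\prod_r\psi_r^{\tau/m}\Big\|_{L_{4p}}\leq\prod_j\big\|1+2\|g\|^2/m\big\|_{L_{4p\tau/m_j}}^{m_jB\tau/m}\leq(3+16p)^\ell.
\]
H\"older's inequality in (\ref{eq:s4}) now proves the lemma, with $C_p=48e^2p(1+8p)(3+16p)$.
\end{proof}

\begin{theorem}\label{thm:graph}
Let Assumption \ref{as:model} hold with $a=1$, on any fixed directed graph.
\begin{enumerate}
\item[(i)] If $\gamma^2m\tau\geq2$, there is a plant $i$ such that $\E\|x_{t,i}\|^2\to\infty$ under every admissible law.
\item[(ii)] For every integer $p\geq1$ there is $c_p>0$, depending only on $p$, with the following property. If $\gamma^2m\tau\leq c_p$, then Algorithm \ref{alg} with $\beta_0=1/(\gamma^2m\tau)$ and $\beta_1=1$ gives $\sup_{t,i}\E\|x_{t,i}\|^{2p}<\infty$.
\end{enumerate}
In particular,
\[
\frac{c_1}{m\tau}\leq\gamma_c^2\leq\frac2{m\tau}.
\]
\end{theorem}
\begin{proof}
(i) For the plant of Lemma \ref{lem:trace}, (\ref{eq:basic}) gives $\E s_{t,i}\geq1+\E s_{t-1,i}$ for $t\geq\tau$. Hence $\E\|x_{t+1,i}\|^2\geq m\E s_{t,i}\to\infty$.

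(ii) By (\ref{eq:g}), for $t\geq1$,
\[
q_{t,i}=1+\eps^{-1}+x_{t,i}^TP_{t,i}x_{t,i}\leq1+\eps^{-1}+2q_{t-1,i}\,g_{t,i}^TP_{t,i}g_{t,i}.
\]
The initial value $q_{0,i}\geq1+\eps^{-1}$ is deterministic. Iterating and using Lemma \ref{lem:prod}, we obtain
\[
\|q_{t,i}\|_{L_p}\leq q_{0,i}\Big(1+A\sum_{\ell\geq1}(2C_p\eps)^\ell\Big).
\]
This is finite when $\eps\leq c_p:=1/(4C_p)$. The claim follows because $\|x_{t+1,i}\|^2\leq2q_{t,i}\|g_{t+1,i}\|^2$, and $g_{t+1,i}$ is independent of $q_{t,i}$.
\end{proof}

\begin{remark}
For an isolated plant $\tau=m$, so $\gamma_c$ is of order $1/m$. For the complete graph $\tau=\lceil m/n\rceil$, so $\gamma_c$ is of order $\sqrt{\min(n,m)}/m$, and the gain saturates at about $m$ plants. On a torus of fixed dimension $d$ with equal sides and $n\geq m$ nodes, $\tau$ is of order $m^{1/(d+1)}$, so $\gamma_c$ is of order $m^{-(d+2)/(2d+2)}$. For a ring this is $m^{-3/4}$.
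\end{remark}

\begin{remark}
The gain depends on reliable links. Suppose that the graph switches according to a Markov chain, as in \cite{Gan2023}, independently of the parameter and the noise. Suppose also that the chain can start in a topology in which plant $i$ receives nothing, and that it stays there with probability $\varpi>0$ at each step. Plant $i$ is then isolated up to time $t$ with probability of order $\varpi^t$. By (\ref{eq:growth}), mean-square stabilizability requires $\varpi\gamma^2\rho_m\leq1$, however large the network is.
\end{remark}

\section{The Sharp Cooperation Gain}\label{sec:sharp}
We now determine the constant for the complete graph in high dimension. Write $X_t=(x_{t,1},\dots,x_{t,n})\in\R^{m\times n}$. The notation $o(1)$ refers to $m\to\infty$ with $n$ and $\delta$ fixed, and is uniform in all other quantities.

\begin{theorem}\label{thm:sharp}
Let Assumption \ref{as:model} hold with $a=1$. For every $n\geq1$ and $\delta\in(0,1)$ there is $m_0(n,\delta)$ such that the following statements hold for $m\geq m_0$.
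\begin{enumerate}
\item[(i)] If $\gamma^2\leq(1-\delta)\,4n/(em^2)$ and the graph is complete, then Algorithm \ref{alg} with $\beta_0=20/\delta$ and $\beta_1=0$ gives $\sup_{t,i}\E\|x_{t,i}\|^2<\infty$.
\item[(ii)] If $\gamma^2\geq(1+\delta)\,4n/(em^2)$, then on every graph and under every admissible law,
\[
\liminf_{t\to\infty}\frac1t\log\|X_t\|>0\quad\text{almost surely.}
\]
\end{enumerate}
In particular, $\gamma_c^2=(1+o(1))\,4n/(em^2)$ for the complete graph.
\end{theorem}

\begin{proof}[Proof of (i)]
All plants have the same $\hat\Theta_t$, $P_t$ and $\cH_t$. Put $\nu=\delta/20$. Given $\cH_t$, the rows of $X_{t+1}$ are independent centered Gaussian vectors with covariance
\[
\Sigma_t=(1+\nu^{-1})I_n+X_t^TP_tX_t.
\]
Thus, for $t\geq1$, $X_t=G_t\Sigma_{t-1}^{1/2}$ with a standard Gaussian matrix $G_t$ independent of $\cH_{t-1}$. Since $X_tX_t^T\geq G_tG_t^T/\nu$, we have $P_{t+1}\leq\Gamma_\nu(P_t,G_t)+\gamma^2I$. Define the increasing function
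\[
F(P)=D_Z(P)D_z(P)^{1/n},\qquad Z=m^{-1/2},\quad z=\frac{2(1-\delta)}{em}.
\]
Let $G=(g_1,\dots,g_n)$ be standard Gaussian and $P^+=\Gamma_\nu(P,G)$. We claim that, for large $m$ and all $P>0$,
\begin{equation}\label{eq:claim}
\E\big[g_1^TPg_1\,F(P^++\gamma^2I)\big]\leq(1-\delta/2)F(P).
\end{equation}

Put $\alpha=\kappa_z(P)/m\in[0,1]$. We have $m\gamma^2/Z=o(1)$ and $\gamma^2/(nz)\leq2/m$. So (\ref{eq:shift}) and (\ref{eq:kappa}) give
\begin{equation}\label{eq:c1}
F(P^++\gamma^2I)\leq(1+o(1))\,e^{2(1-\alpha)}F(P^+).
\end{equation}
For the factor $D_Z$, use $P^+\leq\Gamma_\nu(P,g_1)$ and (\ref{eq:det}). For the factor $D_z$, use (\ref{eq:det}), the inequality $P\geq P^{[Z]}$, and the arithmetic--geometric mean inequality. This yields
\begin{equation}\label{eq:c2}
g_1^TPg_1\,\frac{F(P^+)}{F(P)}\leq\big(\nu+g_1^TP^{[Z]}g_1\big)\Big(\nu+\frac1n\sum_{j=1}^ng_j^TP^{[z]}g_j\Big)\det\big(\nu I+G^TP^{[Z]}G\big)^{-1/n}.
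\end{equation}
Let $\mu=\nu+\tr P^{[Z]}\geq\nu$. By (\ref{eq:pos}), the first two factors on the right have $L_4$ norms at most $\mu+8Z$ and $\nu+zm\alpha+8z$. By (\ref{eq:seq}), the determinant equals $\prod_j(\nu+g_j^TQ_jg_j)$, where $Q_j$ depends only on $g_1,\dots,g_{j-1}$, $0\leq Q_j\leq P^{[Z]}$, and $P^{[Z]}-Q_j$ has rank less than $n$. Hence $\nu+\tr Q_j\geq\mu-nZ$. By (\ref{eq:neg}), Jensen's inequality and successive conditioning, the third factor has $L_2$ norm at most $(\mu-(n+4)Z)^{-1}$. H\"older's inequality in (\ref{eq:c2}), together with (\ref{eq:c1}), now bounds the left side of (\ref{eq:claim}) by
\[
(1+o(1))\,(\nu+zm\alpha+8z)\,e^{2(1-\alpha)}F(P).
\]
Since $\alpha e^{2(1-\alpha)}\leq e/2$, the coefficient of $F(P)$ is at most $1-\delta+e^2\delta/20+o(1)$. This proves (\ref{eq:claim}).

Let $V_t=F(P_t)\tr\Sigma_{t-1}$, which is $\cH_{t-1}$-measurable. Then
\[
V_{t+1}\leq n(1+\nu^{-1})F(P_{t+1})+\tr(\Sigma_{t-1}G_t^TP_tG_t)\,F\big(\Gamma_\nu(P_t,G_t)+\gamma^2I\big).
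\]
Multiplying $G_t$ on the right by an orthogonal matrix changes neither its law nor $\Gamma_\nu(P_t,G_t)$. In the conditional expectation of the last term we may therefore take $\Sigma_{t-1}$ to be diagonal, and apply (\ref{eq:claim}) to each column. It follows that
\[
\E V_{t+1}\leq n(1+\nu^{-1})\E F(P_{t+1})+(1-\delta/2)\E V_t.
\]
The first term is bounded by Lemma \ref{lem:mom}, and $V_1$ is deterministic. Hence $\sum_i\E\|x_{t,i}\|^2=m\E\tr\Sigma_{t-1}\leq m\E V_t$ is bounded.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $\cF_t^*$ be generated by the seed, all the noise, and $X_0,\dots,X_t$. Every admissible law is adapted to this filtration, in which $\Theta_tX_t$ is observed exactly at time $t+1$. By induction, the rows of $\Theta_t$ are conditionally independent and Gaussian given $\cF_t^*$. In this proof $P_t$ denotes their common covariance. For $t\geq1$ and $m\geq n$, the additive noise ensures that $X_t$ has rank $n$ almost surely, and
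\[
P_{t+1}=\Gamma_0(P_t,X_t)+\gamma^2I,\qquad \gamma^2I\leq P_t\leq(p_0+t\gamma^2)I.
\]
Put $S_t=X_t^TP_tX_t>0$. Given $\cF_t^*$, the columns $h_1,\dots,h_n$ of $X_{t+1}S_t^{-1/2}$ are independent Gaussian vectors with covariance $I$, and the feedback law affects only their means. They span the same space as the columns of $X_{t+1}$. With $P^{(0)}=P_{t+1}$ and $P^{(j)}=\Gamma_0(P^{(j-1)},h_j)$, (\ref{eq:seq}) gives
\begin{equation}\label{eq:d1}
\frac{\det S_{t+1}}{\det S_t}=\prod_{j=1}^nh_j^TP^{(j-1)}h_j,\qquad P_{t+2}=P^{(n)}+\gamma^2I.
\end{equation}

We build a test function from the $f_k$ with $k$ close to $m/2$. Let $k_*=\lfloor m/2\rfloor$, $L=\lfloor\sqrt m\rfloor$, $J=\{k\in\mathbb Z:|k-k_*|<L\}$, and
\[
\phi_k=\max\{L^2-(k-k_*)^2,0\},\qquad F_j(P)=\sum_{k\in J}\phi_kn^kf_{k-j}(P)\quad(0\leq j\leq n).
\]
For large $m$, these functions are positive on matrices of rank at least $m-n$, and hence on every $P^{(j)}$. Let $\Pi$ be a Poisson variable with mean $n$. For $k\in J$ we have $\phi_k\geq L$, and so
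\[
\E\phi_{k-n+\Pi}\geq L^2-\E(k-k_*+\Pi-n)^2=\phi_k-n\geq(1-n/L)\phi_k.
\]
By (\ref{eq:fshift}), the coefficient of $f_{k-n}(P)$ in $F_0(P+\gamma^2I)$ is
\[
\sum_{r\geq0}\phi_{k-n+r}\frac{n^{k-n+r}}{r!}=n^k(e/n)^n\,\E\phi_{k-n+\Pi}.
\]
Keeping only the terms with $k\in J$, we get
\begin{equation}\label{eq:d2}
F_0(P+\gamma^2I)\geq(1-n/L)(e/n)^nF_n(P).
\end{equation}
Next, (\ref{eq:fupdate}) with $\nu=0$ gives
\[
\big(h_j^TP^{(j-1)}h_j\big)F_j(P^{(j)})=h_j^TMh_j,\qquad M=\sum_{k\in J}\phi_kn^kM_{k-j}(P^{(j-1)}).
\]
All the indices $k-j$ are $(1+o(1))m/2$. So (\ref{eq:M}) shows that
\[
\tr M=(1+o(1))\frac{\gamma^2m^2}4F_{j-1}(P^{(j-1)}),\qquad\|M\|=o(1)\tr M.
\]
Inequality (\ref{eq:neg}) holds for every mean vector. With $p=1$ it yields
\begin{equation}\label{eq:d3}
\E\left(\frac1{(h_j^TP^{(j-1)}h_j)F_j(P^{(j)})}\,\middle|\,\cF_t^*,h_1,\dots,h_{j-1}\right)\leq\frac{4+o(1)}{\gamma^2m^2F_{j-1}(P^{(j-1)})}.
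\end{equation}

Let $Y_t=F_0(P_{t+1})\det S_t$. Use (\ref{eq:d1}) and (\ref{eq:d2}), and then (\ref{eq:d3}) for $j=n,\dots,1$. For large $m$,
\[
\E(Y_{t+1}^{-1}|\cF_t^*)\leq(1+o(1))\Big(\frac{4n}{e\gamma^2m^2}\Big)^nY_t^{-1}\leq\frac{Y_t^{-1}}{1+\delta/2}.
\]
Thus $(1+\delta/2)^tY_1/Y_t$ is a nonnegative supermartingale, and it is almost surely bounded. On the other hand, $Y_t\leq F_0(P_{t+1})\|P_t\|^n\|X_t\|^{2n}$, and the first two factors grow at most polynomially in $t$. Hence $\|X_t\|$ grows exponentially almost surely. By Fatou's lemma, this also excludes mean-square stability.
\end{proof}

\begin{remark}
Take $\gamma^2=6/(em^2)$ with $m$ large. By part (ii) with $n=1$, an isolated plant diverges exponentially with probability one under every feedback law. By part (i) with $n=2$, two such plants are mean-square stabilized once they exchange data. This is the counterpart in control of the cooperative effect found for estimation in \cite{Gan2023}. Comparing Theorems \ref{thm:single} and \ref{thm:sharp} also shows that $\rho_m=(1+o(1))em^2/4$ when $a=1$.
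\end{remark}

\section{Concluding Remarks}\label{sec:concl}
For fully actuated linear plants with isotropic Gaussian parameter drift, we have determined how much drift feedback can tolerate. The answer is exact for one plant, where certainty equivalence attains it. For a random walk parameter, it is sharp up to absolute constants on every fixed directed graph, and asymptotically exact on complete graphs of fixed size. The constant $c_1$ that our proof gives for general graphs is small, and we have not optimized it. Several questions remain open. We do not know whether the constant $4/e$ is attained on every fixed strongly connected graph, or how much is lost when relaying is replaced by the diffusion FFLS recursion. The exact calculation also relies on isotropic innovations, so plants with fewer inputs than states will need a different argument.

\end{document}
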